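# Metric-Private Near Neighbors without a Trusted Setup

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast near neighbor search under local metric privacy uses public random vectors, and its privacy guarantee is an average over their choice. We study what remains possible when privacy must hold for every value of the public randomness. Consider $n$ unit vectors in dimension $\log^3 n\le d\le n^{O(1)}$, budget $\varepsilon=C\log n$, small $\delta$, and polynomial space. For bucket-based indexes whose routing uses $o(n)$ data-dependent bits, the optimal query cost is $\min\{n,d/\delta\}$ up to polylogarithmic factors, compared with $O(1)$ for trusted randomness. For $d\le n^{0.9}$, arbitrary data structures with polylogarithmic word size need $\Omega(d/\log n)$ cell probes. Both lower bounds allow unlimited interaction. For comparing two privatized vectors non-interactively with $\delta\le 1/d$, we show that the optimal budget is $\Theta\big(\sqrt{d/\log(2+d/\log^2(1/\delta))}\big)$. This lower bound persists under interaction with limited communication.

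## Keywords

approximate near neighbor search, similarity join, extended differential privacy, local differential privacy, lower bounds

## 1 Introduction

Two basic operations on high-dimensional user data are finding the users close to a query and finding the users close to each other. The second underlies friend matching and density-based clustering. In the local model, both must be carried out on messages that users have randomized themselves. Extended differential privacy (XDP) is attractive here because it promises stronger protection for more similar inputs: the privacy loss between $\mathbf x$ and $\mathbf y$ is at most $\varepsilon\|\mathbf x-\mathbf y\|$, up to an additive $\delta$.

Aumüller and Jensen [6] give an XDP data structure, LocalTop-1, that inspects sublinearly many buckets and whose accuracy does not depend on the dimension. The server publishes Gaussian vectors, and each user selects among them. For a fixed pair $\mathbf x,\mathbf y$, the privacy bound holds with probability $1-\delta$ over the published vectors. This requires a *trusted setup*, in which the vectors are sampled honestly and independently of the inputs. If $\mathbf x-\mathbf y$ is parallel to a published vector $\mathbf a$, then $|\langle\mathbf a,\mathbf x-\mathbf y\rangle|\approx\sqrt d\,\|\mathbf x-\mathbf y\|$, and the sensitivity bound fails. A server that chooses the vectors, or the embedding that produces the inputs, can arrange this.

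Since the local model is meant to remove trust in the server, we ask whether a better mechanism can do without the assumption. We show that it cannot, in the following sense. We

1. prove query time lower bounds for bucket-based indexes and for arbitrary data structures (Section 4);
2. give a data structure that nearly matches the first bound, and also the second when $\delta$ is a small constant (Section 5);
3. determine, up to a constant factor, the budget needed to compare two privatized vectors (Section 6).

The common tools are in Section 3, and earlier work is discussed in Section 8.

| Quantity | Trusted setup | Untrusted setup |
|---|---|---|
| Query cost of a bucket index | $O(1)$ | $\tilde\Theta(\min\{n,d/\delta\})$ |
| Cell probes | $O(1)$ | $\Omega(d/\log n)$ |
| Budget $\varepsilon$ for similarity join | $O(\sqrt{\log(1/\delta)})$ | $\Theta\Big(\sqrt{d/\log\big(2+d/\log^2(1/\delta)\big)}\Big)$ |

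*Table 1: The first two rows count the cost of a query that is far from all users. They assume $\varepsilon=C\log n$, polynomial space, $\log^3n\le d\le n^{0.9}$, and $1/n\le\delta\le c$. The first row allows $cn$ bits of data-dependent routing, and the second assumes polylogarithmic word size. The last row assumes $\delta\le1/d$ and no interaction, or interaction limited as in Theorem 6.1.*

For $\delta\le1/n$, the first row means that no bucket index substantially improves on a linear scan. In particular, no choice of selection mechanism makes LocalTop-1 both fast and private for every setup. For $\delta=1/\mathrm{poly}(d)$, the last row raises the budget from $O(\sqrt{\log d})$ to $\Theta(\sqrt{d/\log d})$. The lower bounds in [6] compare two inputs at a time and do not grow with the dimension. Ours use the fact that a single fixed mechanism must protect all directions at once.

## 2 Preliminaries

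### 2.1 Problem Statement

Fix $0<\beta<\alpha\le1$ and $0<F<P<1$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants that depend only on these four numbers. Logarithms and entropies are natural, and $a_+=\max\{a,0\}$.

User $i\in[n]$ holds $\mathbf x_i\in\mathbb S^{d-1}$. Two vectors are *close* if their inner product is at least $\alpha$, and *far* if it is less than $\beta$. Following [6], a data structure solves $(\alpha,\beta,P)$-ANN if, for every dataset and query $\mathbf q$, it reports each user close to $\mathbf q$ with probability at least $P$. Its *error* is the number of far users reported. We consider two cost models.

**Definition 2.1 (Bucket index).** *A bucket index stores $N\ge2$ buckets $L_1,\dots,L_N\subseteq[n]$ and an advice string, all arbitrary functions of what the server knows. A query selects buckets using only $\mathbf q$, the public randomness, and the advice. It reports a subset of the users found in them. Its cost is the number of selected buckets plus their total size.*

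LocalTop-1 is a bucket index without advice. Advice permits data-dependent partitions. Its length must be limited, since a selection rule that knows all messages could perform a linear scan for free.

**Definition 2.2 (Cell-probe structure).** *The server stores $N\ge2$ cells of $w$ bits. The query algorithm knows $\mathbf q$ and the public randomness, and reads cells adaptively. Its cost is the number of distinct cells read.*

A structure has *query cost* $t\ge1$ if its expected cost is at most $t$ whenever all users are far from the query. Our lower bounds are therefore not caused by a large correct answer.

In a *similarity join*, the server outputs pairs of users. For every dataset, each close pair must be output with probability at least $P$, and each far pair with probability at most $F$.

### 2.2 Differential Privacy

**Definition 2.3 (XDP [12]).** *A mechanism $\mathcal M$ satisfies $(\varepsilon\|\mathbf x-\mathbf y\|,\delta)$-XDP if, for all inputs $\mathbf x,\mathbf y$ and all measurable output sets $Y$,*
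$$\Pr[\mathcal M(\mathbf x)\in Y]\le e^{\varepsilon\|\mathbf x-\mathbf y\|}\Pr[\mathcal M(\mathbf y)\in Y]+\delta .$$

We abbreviate this to *$(\varepsilon,\delta)$-metric-private*. By integrating over level sets, the same inequality holds for the expectation of any $[0,1]$-valued function of the output. It also implies that $\mathcal M(\mathbf x)$ and $\mathcal M(\mathbf y)$ have total variation distance at most $\varepsilon\|\mathbf x-\mathbf y\|+\delta$.

A *protocol* starts with a public random *setup* $\omega$ of any size. It contains all of the server's random choices, including those used for queries. A bounded number of steps follows. In each step, the server selects a user and sends a message, based on $\omega$ and the transcript so far. The user replies based on $\omega$, her vector, her private coins, and her *view*, which consists of the messages she has sent and received.

Messages are finite strings. The real vectors in our mechanisms can be rounded arbitrarily finely by post-processing. A protocol is *non-interactive* if each user sends one message and receives nothing but $\omega$.

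**Definition 2.4 (Untrusted setup).** *A protocol is $(\varepsilon,\delta)$-private if, for every user, every value of $\omega$, and every randomized adaptive strategy for choosing the messages sent to her, the map from her vector to her view is $(\varepsilon,\delta)$-metric-private.*

Accuracy is still measured over an honestly drawn $\omega$. With a *trusted setup*, one only requires that the pair ($\omega$, view) be metric-private in an honest execution.

**Lemma 2.1 (Gaussian mechanism, see [11]).** *Let $\mathbf g$ be a standard Gaussian vector and $\|\mathbf a-\mathbf b\|\le s$. Then*
$$\Pr[\mathbf a+\mathbf g\in Y]\le e^{s^2/2+s\sqrt{2\log(1/\delta)}}\Pr[\mathbf b+\mathbf g\in Y]+\delta .$$

## 3 The Lower Bound Framework

### 3.1 The hard distribution

Let $D=d-1$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$. For $X\in\mathbb R^D$, let $\pi(X)\in\mathbb S^{d-1}$ be the normalization of $\big(X,(\sqrt D/2-\|X\|)_+\big)$.

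**Lemma 3.1.** *The map $\pi$ is $4/\sqrt D$-Lipschitz. For independent $X,Y\sim\gamma$, the vectors $\pi(X)$ and $\pi(Y)$ are far except with probability $3e^{-\beta^2D/4}$.*

*Proof.* Before normalization, the map is $\sqrt2$-Lipschitz and its values have norm at least $a=\sqrt{D/8}$. On such values, normalization is $1/a$ times the projection onto the ball of radius $a$, so it is $1/a$-Lipschitz. If $\|X\|,\|Y\|\ge\sqrt D/2$, the inner product equals $\langle X/\|X\|,Y/\|Y\|\rangle$. Now apply Lemma A.2. □

In all lower bounds, user $i$ holds $\pi(X_i)$. Unless stated otherwise, the $X_i\sim\gamma$ are independent. As a function of $X_i$, her view is $(\kappa,\delta)$-metric-private with
$$\kappa=4\varepsilon/\sqrt D .$$

The next lemma says that an output event of probability well above $\delta$ cannot be much more likely for a typical input than it is on average.

**Lemma 3.2.** *Let $\mathcal M$ be $(\kappa,\delta)$-metric-private on $\mathbb R^D$, and let $\psi(X)=\mathbb E[h(\mathcal M(X))]$ for a $[0,1]$-valued $h$. For every $\theta\ge0$,*
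$$\gamma\{X:\psi(X)>2e^{\kappa\theta}\,\mathbb E_\gamma\psi+\delta\}\le e^{-\theta^2/2}.$$

*Proof.* By Markov's inequality, $A=\{\psi\le2\mathbb E_\gamma\psi\}$ has measure at least $1/2$. Privacy gives $\psi\le2e^{\kappa\theta}\mathbb E_\gamma\psi+\delta$ within distance $\theta$ of $A$. Apply Lemma A.1. □

### 3.2 Steering an interactive protocol

Users could try to generate a trustworthy setup together. We show that the server can steer any short summary of the execution to a chosen value, while barely changing a typical user's conditional distribution.

Fix $\omega$. Let $a_i(V,X)$ be the probability that user $i$, on input $X$, gives the replies in the view $V$ when she receives the messages in $V$. Put
$$\bar a_i(V)=\int a_i(V,X)\,d\gamma(X),\qquad f_{i,V}(X)=a_i(V,X)/\bar a_i(V).$$
A transcript $T$ that is consistent with the server's program and has views $V_1,\dots,V_n$ occurs with probability $\mathsf P(T)=\prod_i\bar a_i(V_i)$.

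Under any strategy against user $i$, the probability of a record of the interaction is $a_i(V_i,X_i)$ times a factor that does not depend on $X_i$. This has two consequences when $X_i\sim\gamma$. Given the record, $X_i$ has density $f_{i,V_i}$ with respect to $\gamma$. Also, the law of her next reply given the past depends only on her view, and is the same for all strategies.

**Lemma 3.3.** *Let $B$ be a set of transcripts with $\mathsf P(B)>0$, and let $\mathsf P^B=\mathsf P(\cdot\mid B)$. For each user $i$ there is a strategy against her that produces a full transcript, with law $\mathsf Q_i^B$ when $X_i\sim\gamma$, such that $\Delta_i^B:=\mathrm{TV}(\mathsf P^B,\mathsf Q_i^B)$ satisfies*
$$\frac1n\sum_{i=1}^n\Delta_i^B\le\sqrt{\frac{\log(1/\mathsf P(B))}{2n}} .$$
*The two joint laws of $(X_i,T)$ are also at distance $\Delta_i^B$.*

*Proof.* The strategy runs the server's program and forwards the messages addressed to user $i$. It invents every other reply $T_j$ by sampling from $\mathsf P^B(T_j\mid T_{<j})$. If this is undefined, it uses $\mathsf P(T_j\mid T_{<j})$. User $i$ replies according to $\mathsf P(T_j\mid T_{<j})$. Hence, on the support of $\mathsf P^B$,
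$$\log\frac{\mathsf P^B(T)}{\mathsf Q^B_i(T)}=\sum_{\text{steps }j\text{ addressed to }i}\log\frac{\mathsf P^B(T_j\mid T_{<j})}{\mathsf P(T_j\mid T_{<j})}.$$
Each step is addressed to one user, so the sum over $i$ is $\log(\mathsf P^B(T)/\mathsf P(T))=\log(1/\mathsf P(B))$. Taking expectations gives
$$\sum_i\mathrm{KL}(\mathsf P^B\|\mathsf Q_i^B)=\log(1/\mathsf P(B)).$$
The bound follows from Pinsker's and Jensen's inequalities. The last claim holds because $X_i$ has the same law given $T$ in both experiments. □

Let $R$ be a function of $T$. Applying the lemma to the events $\{R=r\}$ and averaging gives
$$\mathbb E_r\Big[\frac1n\sum_i\Delta_i^{R=r}\Big]\le\sqrt{\frac{H(R)}{2n}} .\tag{1}$$

## 4 Query Time Lower Bounds for $(\alpha,\beta,P)$-ANN

Both proofs compare the query $\pi(X_i)$, which must find user $i$, with the query $\pi(X)$ for an independent $X\sim\gamma$. No query costs more than $N(n+1)$. If $d\ge C\log(nN)$, Lemma 3.1 therefore shows that the independent query has expected cost at most $t+1\le2t$.

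### 4.1 Bucket indexes

**Theorem 4.1.** *Let $d\ge C\log(nN)$ and $\delta\le c$. Suppose a bucket index with at most $cn$ bits of advice is built from an $(\varepsilon,\delta)$-private protocol, with any amount of interaction, and solves $(\alpha,\beta,P)$-ANN. Then its query cost satisfies*
$$t\ge c\cdot\min\left\{\frac1\delta\left\lceil\frac d{\varepsilon^2\log N}\right\rceil,\ \ n\exp\Big(-C\varepsilon\sqrt{\tfrac{\log N}{d}}\Big)\right\}.$$

*Proof.* Put $s=\lceil d/(\varepsilon^2\log N)\rceil$, $\eta=P/8$, and $\theta=\sqrt{2\log(N^s/\eta)}$. Fix $\omega$, a value $r$ of the advice $R$, and a user $i$. Write $\mathsf P^r$, $\mathsf Q$, and $\Delta$ for the objects that Lemma 3.3 associates with $\{R=r\}$. Let $I_r(X)$ be the set of buckets selected for the query $\pi(X)$.

Let $E=\{T:\mathsf P^r(T)\ge\mathsf Q(T)/2\}$. Outside $E$ we have $\mathsf P^r\le\mathsf Q-\mathsf P^r$, so $\mathsf P^r(E^c)\le\Delta$. For each nonempty $U\subseteq[N]$ of size at most $s$, define
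$$\psi_U(X)=\mathsf Q\Big(T\in E,\ i\in\bigcup_{b\in U}L_b\ \Big|\ X_i=X\Big).$$
By the definition of $E$, we have $\mathbb E_\gamma\psi_U\le2\sum_{b\in U}\mathsf P^r(i\in L_b)$.

The transcript under $\mathsf Q$ is produced by a strategy against user $i$, so Lemma 3.2 applies to $\psi_U$. There are at most $N^s$ sets $U$. Outside a set of inputs of measure $\eta$, all of them therefore satisfy
$$\psi_U(X)\le\delta+4e^{\kappa\theta}\sum_{b\in U}\mathsf P^r(i\in L_b).$$

Split $I_r(X)$ into at most $1+|I_r(X)|/s$ sets of size at most $s$. Restricting to $E$ costs at most $\Delta$, and so does replacing $\mathsf P^r$ by $\mathsf Q$. Under $\mathsf Q$ we have $X_i\sim\gamma$. The probability under $\mathsf P^r$ that the query $\pi(X_i)$ reports $i$ is thus at most
$$2\Delta+\eta+\delta+\mathbb E_{X\sim\gamma}\Big[\frac{\delta|I_r(X)|}s+4e^{\kappa\theta}\sum_{b\in I_r(X)}\mathsf P^r(i\in L_b)\Big].$$

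Average over $i$, $r$, and $\omega$. The last term now involves only the cost of an independent query. By accuracy and (1),
$$P\le\sqrt{2c}+\eta+\delta+\frac{2t\delta}s+\frac{8te^{\kappa\theta}}n .$$
The first three terms sum to at most $P/2$, so one of the last two is at least $P/4$. Finally, $\kappa\theta\le C\varepsilon\sqrt{s\log N/d}\le C+C\varepsilon\sqrt{\log N/d}$. □

For example, if $\varepsilon=O(\log n)$, $N=n^{O(1)}$, and $\delta\le1/n$, then $t\ge n^{1-o(1)}$ as soon as $d=\omega(\log n)$. If $d\ge\log^3n$, then $t=\Omega(n)$.

### 4.2 Arbitrary data structures

**Theorem 4.2.** *Let $d\ge C\log(nN)$ and $\delta\le c$. Suppose a cell-probe structure is built from an $(\varepsilon,\delta)$-private protocol, with any amount of interaction, and solves $(\alpha,\beta,P)$-ANN with expected error at most $Fn$. Then*
$$tw\cdot\exp\Big(C\varepsilon\sqrt{t\log N/d}\Big)\ge cn .$$
*In particular, $t=\Omega(d/\log n)$ if $\varepsilon=O(\log n)$, $N=n^{O(1)}$, $w=n^{o(1)}$, and $d\le n^{0.9}$.*

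*Proof.* Put $\eta=(P-F)/8$ and $u=\lceil2t/\eta\rceil$, and assume $\delta\le\eta$. Fix $\omega$. A *run* $\tau$ is the complete sequence of addresses and contents read by a query. The pairs $(X,T)$ for which the query $\pi(X)$ has run $\tau$ form a rectangle $A_\tau\times B_\tau$. The output is a function of $(X,\tau)$.

Let $\nu_0$ be the law of $(X,\tau)$ for an independent $X$, and let $\nu_i$ be its law for $X=X_i$. For $B=B_\tau$ and almost every $X\in A_\tau$,
$$\frac{d\nu_i}{d\nu_0}(X,\tau)=\sum_T\mathsf P^B(T)f_{i,V_i}(X)\ge\sum_T\min\{\mathsf P^B(T),\mathsf Q_i^B(T)\}f_{i,V_i}(X)=1-\psi_{\tau,i}(X),$$
where
$$\psi_{\tau,i}(X)=\mathbb E_{\mathsf Q_i^B}\Big[\big(1-\mathsf P^B(T)/\mathsf Q^B_i(T)\big)_+\ \Big|\ X_i=X\Big].$$
Here the integrand is taken to be $1$ when $\mathsf Q_i^B(T)=0$. It follows that $\mathrm{TV}(\nu_0,\nu_i)\le\mathbb E_{\nu_0}\psi_{\tau,i}(X)$. Moreover, $\mathbb E_\gamma\psi_{\tau,i}=\Delta_i^{B_\tau}$, and Lemma 3.2 applies to $\psi_{\tau,i}$.

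Call $\tau$ *good* if it has length at most $u$, $\gamma(A_\tau)\ge\eta/(2N^u)$, and $\mathsf P(B_\tau)\ge\eta2^{-uw}$. For fixed $T$ there are at most $2N^u$ runs of length at most $u$, and for fixed $X$ there are at most $2^{uw}$. Together with Markov's inequality for the length, this shows that $\tau$ is good with probability at least $1-3\eta$ over $\omega$ and $\nu_0$.

Let $\theta=\sqrt{2\log(2N^u/\eta^2)}$. Under $\nu_0$, given $\tau$, the point $X$ has law $\gamma(\cdot\mid A_\tau)$. For good $\tau$, the exceptional set of Lemma 3.2 has probability at most $\eta$ under this law. Lemma 3.3 now gives
$$\mathbb E_\omega\frac1n\sum_i\mathrm{TV}(\nu_0,\nu_i)\le4\eta+\delta+2e^{\kappa\theta}\sqrt{\frac{uw+\log(1/\eta)}{2n}} .$$

User $i$ is reported with probability at least $P$ under $\nu_i$. By Lemma 3.1, the average probability under $\nu_0$ is at most $F+\eta$. The left side is therefore at least $7\eta$, and the last term on the right is at least $2\eta$. Since $u=O(t)$ and $\theta^2=O(t\log N)$, the inequality follows.

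For the final claim, if $t$ were at most a small enough multiple of $d/\log n$, the left side of the inequality would be at most $n^{0.95+o(1)}$. □

## 5 A Matching Data Structure

Each user privately chooses one of $K$ fixed projections, and a query performs one table lookup per projection. Let $g=\alpha-\beta$ and $k=\lceil C_1\log n\rceil\le d$ for a large constant $C_1$. A *scaled projection* is $\sqrt{d/k}$ times a $k\times d$ matrix with orthonormal rows.

**Lemma 5.1.** *Let $1/n\le\delta<1$ and $K=\lceil4d\log(5\sqrt d)/\delta\rceil$. There are scaled projections $A_1,\dots,A_K$ such that, for every unit vector $\mathbf u$, at most $\delta K/2$ indices $j$ have $\|A_j\mathbf u\|>2$.*

*Proof.* Draw the projections independently and uniformly. For fixed $\mathbf u$, Lemma A.3 gives $p:=\Pr[\|A_j\mathbf u\|>3/2]\le\delta/(2e^2)$. By a Chernoff bound, at least $\delta K/2$ such indices occur with probability at most $(2ep/\delta)^{\delta K/2}\le(5\sqrt d)^{-2d}$. Take a union bound over a $1/(2\sqrt d)$-net of size at most $(5\sqrt d)^d$. Since $\|A_j\|\le\sqrt d$, moving to the nearest net point changes $\|A_j\mathbf u\|$ by at most $1/2$. □

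This family is a fixed part of the protocol's description. We also fix a $g/16$-net $\mathcal V$ of the ball of radius $2$ in $\mathbb R^k$.

> **Algorithm 1: Construction and query procedure**
>
> 1. The setup is a uniformly random orthogonal matrix $U$.
> 2. User $i$ draws $j_i\in[K]$ uniformly and $\mathbf g_i\sim\mathcal N(0,1)^k$. She sends $j_i$ and $\mathbf z_i=\sqrt k\,A_{j_i}U\mathbf x_i+\mathbf g_i$.
> 3. For $j\in[K]$ and $\mathbf v\in\mathcal V$, the server stores $L_{j,\mathbf v}=\{i:j_i=j,\ \langle\mathbf z_i,\mathbf v\rangle\ge\sqrt k(\alpha+\beta)/2\}$.
> 4. A query $\mathbf q$ returns $\bigcup_jL_{j,\mathbf v_j}$, where $\mathbf v_j\in\mathcal V$ is nearest to $A_jU\mathbf q$.

**Theorem 5.2.** *Let $n\ge C$, $C\log n\le d\le n^{O(1)}$, $1/n\le\delta<1$, and $\varepsilon\ge C\log n$. Algorithm 1 is non-interactive and $(\varepsilon,\delta)$-private. It solves $(\alpha,\beta,P)$-ANN with expected error at most $1$, uses polynomial space and no advice, and has query cost $O(d\log d/\delta)$.*

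*Proof.* Fix any orthogonal $U$ and inputs at distance $r\le2$. Except with probability $\delta/2$ over $j_i$, the two Gaussian means are at distance at most $2\sqrt k\,r$. Lemma 2.1 with parameter $\delta/2$ bounds the privacy loss by
$$r\big(4k+2\sqrt{2k\log(2/\delta)}\big)\le\varepsilon r .$$

For accuracy, fix $i$ and $j=j_i$. Then $A=A_jU$ is a uniform scaled projection. Apply Lemma A.3 to $\mathbf x_i$, $\mathbf q$, and $\mathbf x_i\pm\mathbf q$. Except with probability $e^{-\Omega(k)}$, we get $\|A\mathbf x_i\|,\|A\mathbf q\|\le2$ and $|\langle A\mathbf x_i,A\mathbf q\rangle-\langle\mathbf x_i,\mathbf q\rangle|\le g/8$. Replacing $A\mathbf q$ by $\mathbf v_j$ adds at most $g/8$.

The noise $\langle\mathbf g_i,\mathbf v_j\rangle/\sqrt k$ is conditionally Gaussian with variance at most $4/k$. Its magnitude is below $g/4$ except with probability $e^{-\Omega(k)}$. Thus each close or far user is misclassified with probability at most $1/n$.

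There are at most $K(1+64/g)^k=n^{O(1)}$ buckets. A query selects $K$ of them, and each user lies in at most one selected bucket. □

Theorems 4.1 and 5.2, together with the index that has all users in one bucket, give the first row of Table 1. The argument covers all $\log^3n\le d\le n^{O(1)}$ and $\delta\le c$. For a small constant $\delta$, Theorem 5.2 also matches Theorem 4.2 up to a factor $O(\log^2n)$.

With a trusted setup, $K=1$ suffices, because $\|A_1U(\mathbf x-\mathbf y)\|\le2\|\mathbf x-\mathbf y\|$ except with probability $\delta/2$ over $U$. The query cost is then $O(1)$ in both models.

## 6 Similarity Join

We now turn to the case where both vectors being compared are private. Write
$$\Lambda=\log(1/\delta),\qquad \ell=\log(2+d/\Lambda^2),$$
with $\ell=\log2$ for $\delta=0$. A *broadcast protocol* proceeds in rounds, in each of which the server sends the same message to all users and all users reply.

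**Theorem 6.1.** *Let $n\ge2$, $d\ge C$, and $\delta\le1/d$. There is a non-interactive $(\varepsilon,\delta)$-private similarity join with $\varepsilon\le C\sqrt{d/\ell}$. Conversely, an $(\varepsilon,\delta)$-private similarity join needs $\varepsilon\ge c\sqrt{d/\ell}$ in each of the following cases:*

1. *the protocol is non-interactive;*
2. *it is a broadcast protocol whose broadcasts have at most $cn$ bits in total;*
3. *it is arbitrarily interactive, and each user's view has at most $c\sqrt n$ bits.*

*The setup is not counted, and replies may have any length in the first two cases.*

### 6.1 Two outputs cannot be linked

We first bound how much a fixed mechanism reveals about each subspace.

**Lemma 6.2.** *Let $\mathcal M$ be $(\kappa,\delta)$-metric-private on $\mathbb R^D$, with $\kappa\le1$ and $0<\delta\le1/d$. Let $G\sim\gamma$, $Z=\mathcal M(G)$, and $m=\mathbb E[G\mid Z]$. Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $\Sigma=\mathbb E[mm^\top]$. Then, for $k\le D$:*

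*(a) $\lambda_1+\dots+\lambda_k\le3\kappa\sqrt k+1+\delta k$;*

*(b) $\lambda_1+\dots+\lambda_k\le C(\kappa^2+\delta^{1/3})$ if $k\le k_0:=\lceil\Lambda/10\rceil$;*

*(c) $\|\Sigma\|_F^2\le C(\kappa^2\ell+d^{-1/4})$.*

*Proof.* Let $H$ project onto the span of the top $k$ eigenvectors, and put $v(Z)=Hm$. Then $\lambda_1+\dots+\lambda_k=\mathbb E\|v\|^2=\mathbb E\langle v,G\rangle$.

(a) Define $S(z,G)=\langle v(z),G\rangle-\|v(z)\|^2/2$. Then $S\le\|HG\|^2/2$ and $\mathbb ES(Z,G)=\mathbb E\|v\|^2/2$. Obtain $G'$ from $G$ by resampling $HG$, and put $Z'=\mathcal M(G')$ and $r=\|G-G'\|$. Since $Z'$ is independent of $HG$, we have $\mathbb Ee^{S(Z',G)}=1$.

Condition on $(G,G')$ and apply privacy to $z\mapsto(S(z,G)-\kappa r)_+$, which takes values in $[0,\|HG\|^2/2]$. Using $a_+\le e^{a-1}$, we obtain
$$\mathbb E(S(Z,G)-\kappa r)_+\le\mathbb E\big[e^{\kappa r}(S(Z',G)-\kappa r)_+\big]+\frac{\delta k}2\le\frac1e+\frac{\delta k}2 .$$
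The claim follows from $\mathbb Er\le\sqrt{2k}$.

(b) Fix a unit vector $\mathbf u$ and an output set $Y$, and let $h(a)=\Pr[Z\in Y\mid\langle G,\mathbf u\rangle=a]$. Coupling the components orthogonal to $\mathbf u$ gives $h(a)\le e^{\kappa|a-a'|}h(a')+\delta$. Since $\kappa\le1$,
$$|h(a)-h(0)|\le\kappa e^{|a|}h(0)+\delta,\qquad h(0)\le4\Pr[Z\in Y]+\delta .$$
The second bound follows by averaging over standard normal $a'$ conditioned on $|a'|\le1$. For standard normal $a$ and an absolute constant $C_0$, we get
$$\mathbb E[\langle m,\mathbf u\rangle\mathbf 1_{Z\in Y}]=\mathbb E[a(h(a)-h(0))]\le C_0\kappa\Pr[Z\in Y]+C_0\delta .$$
Choosing $Y=\{\langle m,\mathbf u\rangle>C_0\kappa\}$ gives $\mathbb E(\langle m,\mathbf u\rangle-C_0\kappa)_+\le C_0\delta$.

Take a $1/2$-net of the unit sphere in the range of $H$, of size at most $5^k$. Then $\|v\|\le2\max_{\mathbf u}\langle m,\mathbf u\rangle$ over this net. Hence $W=(\|v\|-2C_0\kappa)_+$ satisfies $\mathbb EW\le2C_05^k\delta$. By Jensen's inequality, $\mathbb EW^3\le\mathbb E\|HG\|^3\le Ck^{3/2}$. For $k\le k_0$, Cauchy–Schwarz gives
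$$\mathbb EW^2\le C(5^kk^{3/2}\delta)^{1/2}\le C(e^{3k}\delta)^{1/2}\le C\delta^{1/3}.$$
Now use $\|v\|^2\le8C_0^2\kappa^2+2W^2$.

(c) Put $b^2=\kappa^2+\delta^{1/3}\le2$ and $k_1=\lceil k_0^2/b^2\rceil$. Part (b) gives $\lambda_k\le Cb^2/\min\{k,k_0\}$, so
$$\sum_{k\le k_1}\lambda_k^2\le Cb^4(1+k_1/k_0^2)\le Cb^2 .$$
For $k>k_1\ge b^{-2}$, part (a) gives $\lambda_k\le4b/\sqrt k+\delta$. As $D/k_1\le200d/\Lambda^2$,
$$\sum_{k>k_1}\lambda_k^2\le32b^2\big(\log(D/k_1)\big)_++2\delta^2D\le Cb^2\ell+2/d .$$
Finally, $\delta^{1/3}\ell\le Cd^{-1/4}$. □

**Theorem 6.3 (Unlinkability).** *Let $\mathcal M_1,\mathcal M_2$ be $(\kappa,\delta)$-metric-private on $\mathbb R^D$ with $\delta\le1/d$, run with independent coins. For independent $X,Y\sim\gamma$,*
$$\mathrm{TV}\Big(\big(\mathcal M_1(X),\mathcal M_2(X)\big),\ \big(\mathcal M_1(X),\mathcal M_2(Y)\big)\Big)\le\zeta:=C\big(\kappa\sqrt\ell+d^{-1/9}\big).$$

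*Proof.* We may assume $\kappa\le1$. If $\delta=0$, replace it by $e^{-d}$, which changes $\ell$ by at most a constant factor. For independent $W,G_1,G_2\sim\gamma$, put
$$Y_j=\sqrt\varrho\,W+\sqrt{1-\varrho}\,G_j,\qquad Z_j=\mathcal M_j(Y_j).$$
For an event $E$, let $\varphi(\varrho)=\Pr[(Z_1,Z_2)\in E]$. We must bound $|\varphi(1)-\varphi(0)|$.

Given $W$, the pairs $(G_1,Z_1)$ and $(G_2,Z_2)$ are independent. With $m_j=\mathbb E[G_j\mid Z_j,W]$, Lemma A.4 gives
$$(1-\varrho)\varphi'(\varrho)=\mathbb E[\mathbf 1_E\langle G_1,G_2\rangle]=\mathbb E[\mathbf 1_E\langle m_1,m_2\rangle].$$
For fixed $W$, the mechanism $G_j\mapsto Z_j$ is $(\kappa\sqrt{1-\varrho},\delta)$-metric-private. Let $\Sigma_j$ be its matrix from Lemma 6.2. Then
$$\mathbb E[\langle m_1,m_2\rangle^2\mid W]=\mathrm{tr}(\Sigma_1\Sigma_2)\le\|\Sigma_1\|_F\|\Sigma_2\|_F\le C\big(\kappa^2(1-\varrho)\ell+d^{-1/4}\big).$$
Consequently,
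$$|\varphi'(\varrho)|\le C\left(\frac{\kappa\sqrt\ell}{\sqrt{1-\varrho}}+\frac{d^{-1/8}}{1-\varrho}\right).$$
The integral over $[0,1-1/D]$ is at most $C(\kappa\sqrt\ell+d^{-1/8}\log d)$. At $\varrho=1-1/D$ we have $\mathbb E\|Y_1-Y_2\|\le\sqrt2$. Replacing $Y_2$ by $Y_1$ therefore changes the probability of $E$ by at most $\sqrt2\kappa+\delta$, and turns it into $\varphi(1)$. □

### 6.2 Removing interaction

*Proof of the lower bound in Theorem 6.1.* Fix $\omega$. Let $\mathsf P_{ij}$ be the law of the transcript when $X_i=X_j$ and the inputs are otherwise independent. The factorization in Section 3.2 gives $\mathsf P_{ij}(T)=\mathsf P(T)\int f_{i,V_i}f_{j,V_j}\,d\gamma$. Hence
$$\mathrm{TV}(\mathsf P_{ij},\mathsf P)=\mathbb E_{\mathsf P}\,h(V_i,V_j),\qquad h(V_i,V_j)=\Big(1-\int f_{i,V_i}f_{j,V_j}\,d\gamma\Big)_+\in[0,1].$$
The same identity holds when $V_i$ and $V_j$ are generated by two separate strategies with independent coins. In that case $\mathbb Eh\le\zeta$ by Theorem 6.3.

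Let $R$ be a function of the transcript, and let $\bar I$ be the average of $I(V_i;V_j\mid R)$ over pairs $i\ne j$. Given $R=r$, first replace the law of $(V_i,V_j)$ by the product of its marginals. Then replace those marginals by the ones under $\mathsf Q_i^{R=r}$ and $\mathsf Q_j^{R=r}$. Pinsker's inequality and (1) give
$$\operatorname*{avg}_{i\ne j}\mathrm{TV}(\mathsf P_{ij},\mathsf P)\le\zeta+\sqrt{\bar I/2}+\sqrt{2H(R)/n}.\tag{2}$$
It remains to choose $R$.

*Case 1.* Take $R$ constant. The last two terms vanish.

*Case 2.* Let $R$ be the sequence of broadcasts, so $H(R)\le cn$. Let $\mu_r$ be the law of the views when the server sends $r$ regardless of the replies. This is a product measure. The law $\mathsf P(\cdot\mid R=r)$ is obtained from it by conditioning on an event of probability $\mathsf P(R=r)$. Superadditivity of relative entropy shows that, for any matching of users,
$$\sum_{\{i,j\}\text{ matched}}I(V_i;V_j\mid R=r)\le\mathrm{KL}\big(\mathsf P(\cdot\mid R=r)\,\|\,\mu_r\big)=\log\frac1{\mathsf P(R=r)} .$$
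Averaging over $r$ and maximum matchings gives $\bar I\le H(R)/\lfloor n/2\rfloor\le3c$.

*Case 3.* Let $k=\lfloor\sqrt n\rfloor$. For distinct users $i,j_1,\dots,j_k$, the chain rule gives
$$\sum_{s=1}^kI(V_i;V_{j_s}\mid V_{j_1},\dots,V_{j_{s-1}})\le H(V_i)\le c\sqrt n .$$
Average over these users. There is then a set $A$ of fewer than $k$ users such that $I(V_i;V_j\mid V_A)$ averages at most $c\sqrt n/k\le2c$ over pairs outside $A$. It is zero for pairs that meet $A$. Taking $R=V_A$ gives $\bar I\le2c$ and $H(R)\le cn$.

In every case, the last two terms of (2) sum to at most $(P-F)/4$ for small $c$. Averaged over $\omega$, the left side is at least $P-F-3e^{-\beta^2D/4}$, by correctness and Lemma 3.1. For large $d$ this forces $\kappa\sqrt\ell\ge c$, that is, $\varepsilon\ge c\sqrt{d/\ell}$. □

For $d\ge C\log n$, the hard instances consist, with high probability, of mutually far vectors and at most one duplicate. The bound therefore also applies to clustering protocols in these three classes that must put duplicates together and keep isolated points apart.

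### 6.3 A matching mechanism

Lemma 6.2 suggests that a logarithmic factor can be gained by using subspaces of many different dimensions. The following mechanism does this.

> **Algorithm 2: Multiscale mechanism**
>
> 1. Let $J=\lfloor\ell/2\rfloor$. For $j\in[J]$, put $k_j=\lfloor d4^{-j}\rfloor$ and $\mu_j^2=\varepsilon2^j/33$. Let $H_1,\dots,H_J$ extract disjoint blocks of $k_1,\dots,k_J$ coordinates.
> 2. The setup is a uniformly random orthogonal matrix $U$.
> 3. A user with input $\mathbf x$ projects $H_jU\mathbf x$ onto the ball of radius $2^{1-j}$, obtaining $\mathbf v_j(\mathbf x)$. She sends $\mathbf z_j=\mu_j\mathbf v_j(\mathbf x)+\mathcal N(0,1)^{k_j}$ for all $j$.
> 4. The server outputs a pair with messages $\mathbf z,\mathbf z'$ if $\displaystyle\frac1J\sum_j\frac{d}{k_j\mu_j^2}\langle\mathbf z_j,\mathbf z_j'\rangle\ge\frac{\alpha+\beta}2$.

*Proof of the upper bound in Theorem 6.1.* First suppose that $\ell\ge\ell_0$, and run Algorithm 2 with $\varepsilon=C_2\sqrt{d/\ell}$. Here $\ell_0$ and $C_2$ are large constants. Since $d/\Lambda^2\ge e^\ell/2$, we have
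$$2^J\le\varepsilon/\Lambda,\qquad k_j\ge d4^{-j}/2\ge(e/2)^\ell/4 .$$

*Privacy.* Fix any $U$. Let $r=\|\mathbf x-\mathbf y\|$ and $u_j=\|H_jU(\mathbf x-\mathbf y)\|$, so that $\sum_ju_j^2\le r^2$. The distance $s$ between the two Gaussian means satisfies
$$s^2\le\frac\varepsilon{33}\sum_j2^j\min\{u_j^2,\,16\cdot4^{-j}\}.$$
The terms with $2^{-j}>r$ sum to at most $r$, and the others to at most $32r$. Thus $s^2\le\varepsilon r$. We also have $s^2\le\varepsilon2^Jr^2/33\le\varepsilon^2r^2/(33\Lambda)$. Together these give $s^2/2+s\sqrt{2\Lambda}\le\varepsilon r$, and Lemma 2.1 applies.

*Accuracy.* Given $U$, the $J$ summands of the estimate are independent. The $j$th has variance at most
$$\Big(\frac d{k_j\mu_j^2}\Big)^2\big(k_j+8\mu_j^24^{-j}\big)=O\Big(\frac d{\varepsilon^2}+\frac{2^j}\varepsilon\Big)=O\Big(\frac\ell{C_2^2}+1\Big).$$
Their average has conditional variance $O(C_2^{-2}+\ell_0^{-1})$.

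By Lemma A.3 and Chebyshev's inequality, no block of either user is clipped, except with probability $O(1/k_J)$. In that case the conditional mean is
$$\frac1J\sum_j\frac d{k_j}\langle H_jU\mathbf x,H_jU\mathbf y\rangle .$$
By Lemma A.3, this expression estimates $\langle\mathbf x,\mathbf y\rangle$ with mean squared error at most $2/k_J$. For large $C_2$ and $\ell_0$, the total error is therefore below $(\alpha-\beta)/2$ except with probability $\min\{F,1-P\}$.

If $\ell<\ell_0$, it suffices to achieve $\varepsilon=O(\sqrt d)$. Let $H$ extract a large constant number $k$ of coordinates. Each user sends $\sqrt d\,HU\mathbf x$ plus independent Laplace noise of scale $1$. For every $U$, the $\ell_1$-distance between the means is at most $\sqrt{kd}\,\|\mathbf x-\mathbf y\|$, so this is $(\sqrt{kd},0)$-private. The estimate $\langle\mathbf z,\mathbf z'\rangle/k$ has mean squared error at most $2/k$ from the projection and $8/k$ from the noise. Chebyshev's inequality finishes the proof. □

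With a trusted setup, this last mechanism needs only $\varepsilon=O(\sqrt\Lambda)$. Indeed, Lemma A.2 bounds the $\ell_1$-distance between the means by $k\sqrt{2\log(2k/\delta)}\,\|\mathbf x-\mathbf y\|$, except with probability $\delta$ over $U$.

## 7 Conclusion

In high dimensions, metric-private similarity search depends strongly on whether the public randomness is trusted. Without that trust, and in the regimes of Table 1, bucket indexes cost $\tilde\Theta(\min\{n,d/\delta\})$ per query, and comparing two users requires a budget of nearly $\sqrt d$.

Two questions remain open. The factor $1/\delta$ is proved only for bucket indexes, and our cell-probe bound does not contain it. The join lower bound does not cover interaction with unlimited communication. All our lower bounds concern information-theoretic privacy against a server that may control every other user. They do not exclude obtaining a setup from cryptography or from an honest majority.

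## 8 Related Work

The problem formulation is due to Aumüller and Jensen [6]. Our results do not contradict their privacy analysis, which averages over the setup. Fernandes et al. [12] analyze hashing followed by randomized response in two ways. For a fixed hash function they obtain privacy in the Hamming distance between hash values, and for a random one they obtain a bound in terms of angular distance. They also observe experimentally that perturbing the input before hashing does worse in high dimensions.

Stausholm [21] points out that the private projections of Kenthapadi et al. [15] place the event of a bad projection inside $\delta$, and avoids this for $\ell_1$-neighbors by using sparse projections. Theorem 6.1 shows that Euclidean metric privacy has no dimension-free repair of this kind. McGregor et al. [17] prove two-party lower bounds for Hamming neighbors. Near neighbor counting with a trusted curator is studied in [2, 5].

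Our bucket model extends the list-of-points model of Andoni et al. [3], with a bound on data-dependent description length in the spirit of [4]. The rectangle view of cell probes is from Miltersen et al. [18]. Lemma 3.3 adapts the conditional sampling argument used for parallel repetition, in the relative entropy form of Chung and Pass [9]. It is related to the limits on collective sampling of Goldreich et al. [13]. Case 3 of Theorem 6.1 uses the conditioning technique of Raghavendra and Tan [20].

Acharya et al. [1] bound distributed tests through norms of an information matrix, which is the role of $\Sigma$ in Section 6. Their separations concern whether shared randomness is available, whereas ours concern whether privacy may rely on it. Algorithm 1 combines projection and table lookup [14] with a sampling argument in the style of Newman [19].

## References

[1] J. Acharya, C. L. Canonne, and H. Tyagi. 2020. Inference under Information Constraints I: Lower Bounds from Chi-Square Contraction. *IEEE Trans. Inf. Theory* 66.

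[2] A. Andoni, P. Indyk, S. Mahabadi, and S. Narayanan. 2023. Differentially Private Approximate Near Neighbor Counting in High Dimensions. In *NeurIPS*.

[3] A. Andoni, T. Laarhoven, I. Razenshteyn, and E. Waingarten. 2017. Optimal Hashing-based Time-Space Trade-offs for Approximate Near Neighbors. In *SODA*.

[4] A. Andoni and I. Razenshteyn. 2016. Tight Lower Bounds for Data-Dependent Locality-Sensitive Hashing. In *SoCG*.

[5] M. Aumüller, F. Boninsegna, and F. Silvestri. 2025. Differentially Private High-Dimensional Approximate Range Counting, Revisited. In *FORC*.

[6] M. Aumüller and N. M. B. Jensen. Metric-Aware Private Approximate Near Neighbors.

[7] K. Ball. 1997. An Elementary Introduction to Modern Convex Geometry. In *Flavors of Geometry*.

[8] S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.

[9] K.-M. Chung and R. Pass. 2015. Tight Parallel Repetition Theorems for Public-Coin Arguments Using KL-Divergence. In *TCC*.

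[10] S. Dasgupta and A. Gupta. 2003. An Elementary Proof of a Theorem of Johnson and Lindenstrauss. *Random Struct. Algorithms* 22.

[11] C. Dwork and A. Roth. 2014. The Algorithmic Foundations of Differential Privacy. *Found. Trends Theor. Comput. Sci.* 9.

[12] N. Fernandes, Y. Kawamoto, and T. Murakami. 2021. Locality Sensitive Hashing with Extended Differential Privacy. In *ESORICS*.

[13] O. Goldreich, S. Goldwasser, and N. Linial. 1998. Fault-Tolerant Computation in the Full Information Model. *SIAM J. Comput.* 27.

[14] P. Indyk and R. Motwani. 1998. Approximate Nearest Neighbors: Towards Removing the Curse of Dimensionality. In *STOC*.

[15] K. Kenthapadi, A. Korolova, I. Mironov, and N. Mishra. 2013. Privacy via the Johnson-Lindenstrauss Transform. *J. Privacy and Confidentiality* 5.

[16] M. Ledoux. 2001. *The Concentration of Measure Phenomenon*. AMS.

[17] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. 2010. The Limits of Two-Party Differential Privacy. In *FOCS*.

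[18] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. 1998. On Data Structures and Asymmetric Communication Complexity. *J. Comput. Syst. Sci.* 57.

[19] I. Newman. 1991. Private vs. Common Random Bits in Communication Complexity. *Inf. Process. Lett.* 39.

[20] P. Raghavendra and N. Tan. 2012. Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies. In *SODA*.

[21] N. M. Stausholm. 2021. Improved Differentially Private Euclidean Distance Approximation. In *PODS*.

## A Useful probabilistic tools

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use the volume bound $(1+2a/r)^k$ on the size of an $r$-net of a sphere or ball of radius $a$ in $\mathbb R^k$.

**Lemma A.1 (Gaussian concentration [16]).** *If $\gamma(A)\ge1/2$, then $\gamma\{X:\mathrm{dist}(X,A)>\theta\}\le e^{-\theta^2/2}$.*

**Lemma A.2 (Caps and norms [7, 8]).** *For uniform $\mathbf u\in\mathbb S^{D-1}$, a fixed unit vector $\mathbf v$, and $a\ge0$, we have $\Pr[\langle\mathbf u,\mathbf v\rangle\ge a]\le e^{-Da^2/2}$. For $X\sim\gamma$, we have $\Pr[\|X\|<\sqrt D/2]\le(e^{3/4}/4)^{D/2}\le e^{-D/4}$.*

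**Lemma A.3 (Random projections).** *Let $A$ be a uniform $k\times d$ scaled projection, and let $\mathbf x,\mathbf y$ be unit vectors. For $0<a\le1$,*
$$\Pr\big[\,|\|A\mathbf x\|^2-1|>a\,\big]\le2e^{-ca^2k},\qquad\mathbb E\big(\langle A\mathbf x,A\mathbf y\rangle-\langle\mathbf x,\mathbf y\rangle\big)^2\le2/k .$$

*Proof.* The tail bound is in [10]. The variable $(k/d)\|A\mathbf x\|^2$ has law $\mathrm{Beta}(k/2,(d-k)/2)$, so $\|A\mathbf x\|^2$ has mean $1$ and variance at most $2/k$. Apply this to $\mathbf x\pm\mathbf y$, and use polarization, the triangle inequality in $L^2$, and $\|\mathbf x+\mathbf y\|^2+\|\mathbf x-\mathbf y\|^2=4$. □

**Lemma A.4 (Gaussian interpolation).** *Let $W,G_1,G_2\sim\gamma$ be independent, and let $Y_j=\sqrt\varrho\,W+\sqrt{1-\varrho}\,G_j$. For bounded measurable $h$ and $0\le\varrho<1$,*
$$\frac d{d\varrho}\mathbb E\,h(Y_1,Y_2)=\frac{\mathbb E[h(Y_1,Y_2)\langle G_1,G_2\rangle]}{1-\varrho}.$$

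*Proof.* The density $p_\varrho(x,y)$ of $(Y_1,Y_2)$ satisfies Plackett's identity $\partial_\varrho p_\varrho=\sum_l\partial_{x_l}\partial_{y_l}p_\varrho$, as one checks on its Fourier transform. Write $p_\varrho$ as the average over $W$ of the product of the two conditional densities. Taking the gradient of the $j$th factor multiplies it by $-G_j/\sqrt{1-\varrho}$. Integrating against $h$ gives the claim. □
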